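# The special basis problem in LP: a tight approximation ratio under nondegeneracy, and hardness with bounded demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murty proved that it is NP-hard to find a cheapest feasible basis of a linear program (LP) in which a given variable is basic. Suppose that the LP is nondegenerate, its objective is nonnegative, and the given variable is at most $U$ and is an integer at every vertex. We show that the best polynomial-time approximation ratio is then exactly $U$, unless P = NP. The lower bound holds for transportation problems with 0–1 costs and polynomially bounded data. If degeneracy is allowed, deciding whether the optimum is zero is NP-complete for transportation problems with 0–1 costs, demands at most 14, and the given cell in a column of demand 1. With 14 replaced by 2, this class is solvable in polynomial time.

*Keywords.* Linear program, feasible basis, transportation problem, strong NP-hardness, approximation.

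## 1. Introduction

Let $A$ be an integer matrix of full row rank, let $b,c$ be integer vectors, and consider the LP

$$\text{minimize } cx \quad\text{subject to}\quad Ax=b,\quad x\ge 0. \tag{1}$$

The cost of a feasible basis is the value of $cx$ at its basic feasible solution (BFS). The LP is *nondegenerate* if all basic variables are positive in every feasible basis. Our subject is the following problem.

**Problem 1.1.** Given (1) and one of its variables, minimize the cost over the feasible bases in which that variable is basic.

The version with many prescribed variables was studied in [10]. Murty [12] proved that Problem 1.1 is NP-hard, using a transportation model with three rows, similar to one of Partovi [14]. His reduction starts from a partition problem, so it needs large numbers. It also uses degenerate bases and a negative cost.

Two later results are close. Angulo, Ahmed, Dey and Kaibel [1, Proposition 10] showed that it is NP-hard to optimize over the vertices of a polytope that lie outside a given facet. Their knapsack construction gives weak NP-hardness of Problem 1.1 for nondegenerate LPs. Fukuda, Liebling and Margot [7] showed that finding a cheapest vertex of an unbounded polyhedron is strongly NP-hard; see also [3]. Adding a bounding inequality and prescribing its slack turns this into Problem 1.1. Strong NP-hardness for unrestricted LPs should therefore be regarded as known. These results do not determine an approximation ratio, and they do not cover transportation problems with small data.

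We prove the following.

- **Nondegenerate LPs.** Suppose that $cx\ge0$ on the feasible set, and that the prescribed variable is at most $U$ there and is an integer at each BFS. Then ratio $U$ is achievable in polynomial time (Theorem 3.1). For every integer $U\ge2$, any smaller ratio is NP-hard, even for transportation problems with 0–1 costs and polynomially bounded data (Theorem 3.2).
- **Bounded demands.** If degeneracy is allowed, no finite ratio is achievable unless P = NP. This holds for transportation problems with 0–1 costs, demands at most 14, and the prescribed cell in a column of demand 1 (Theorem 4.1).
- **Demands at most two.** If all demands are at most 2 and the prescribed cell is in a column of demand 1, there is a pseudopolynomial algorithm. For nonnegative costs there is also a fully polynomial approximation scheme (Theorem 5.4). The same holds for minimum cost flow problems with capacities at most 2.

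## 2. The exact cover and choice problems

Our reductions start from two problems whose input contains no large numbers. The first is NP-complete [8].

**Problem 2.1.** Given $n>q$ triples from a set of $3q$ elements, decide whether some $q$ of the triples cover the set.

The input to the second is a set of $n$ *options*, partitioned into $k$ nonempty *groups*, and a list of $\nu$ *conflicts*. A conflict is a pair of options from different groups. We require that any one option, and any two options of the same group together, take part in at most three conflicts.

**Problem 2.2.** Decide whether one option can be chosen from each group so that no two chosen options conflict.

Satisfiability is NP-complete when each variable occurs at most three times [15]. Give each variable a group consisting of its two truth values. Give each clause a group consisting of its literals, and let each such literal conflict with the truth value that falsifies it. This shows that Problem 2.2 is NP-complete.

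In a solvable instance, every conflict involves one of the $n-k$ unchosen options. We may therefore assume that $\nu\le3(n-k)$.

## 3. The nondegenerate transportation model

We begin with the upper bound, which applies to general LPs.

**Theorem 3.1.** *Let (1) be nondegenerate, with prescribed variable $x_1$. Suppose that $cx\ge0$ and $x_1\le U$ on the feasible set, and that $x_1$ is an integer at every BFS. In polynomial time one can find a solution of Problem 1.1 costing at most $U$ times the optimum, or determine that none exists.*

**Proof.** Let $P$ be the feasible set. By nondegeneracy, the solutions correspond to the vertices of $P$ with $x_1\ge1$. If $P\cap\{x_1\ge1\}$ is empty, there are none. Otherwise find a cheapest vertex $y$ of this polyhedron. Then $cy$ is a lower bound on the optimum.

If $y$ is a vertex of $P$, return it. If not, then $y_1=1$ and $y$ lies inside an edge of $P$ along which $x_1$ varies. This edge is bounded because $0\le x_1\le U$. Its ends $u,v$ satisfy $u_1=0$ and $v_1=j$, where $1<j\le U$. Hence
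$$cy=(1-1/j)\,cu+cv/j\ \ge\ cv/U,$$
and we return $v$. □

Now consider a transportation problem with integer data, with one redundant equation dropped. Its rows and columns are called *lines*. We view them as the nodes of a bipartite graph whose edges are the cells. The *support* of a solution is the graph on all the lines formed by the cells with positive value. A set of lines is *balanced* if its total supply equals its total demand. We use the following standard facts [11].

(i) The bases are the spanning trees. The BFSs are the feasible solutions with acyclic support, and they are integral. Every feasible solution $x$ can be replaced by a BFS that costs no more and whose support lies in that of $x$.

(ii) Each component of the support of a feasible solution is balanced. So the problem is nondegenerate if no nonempty proper set of lines is balanced (compare [4]).

(iii) Let $(s,t)$ be the prescribed cell. Call a feasible solution *admissible* if its support, with $(s,t)$ removed, has no path from row $s$ to column $t$. A BFS has a basis containing $(s,t)$ iff it is admissible. By (i), the optimum of Problem 1.1 is the least cost of an admissible solution.

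Given an instance of Problem 2.1, put $N=3q+1$ and form the following array, in which some cells are marked *free*.

| | Column of triple $S$ | Collector column | Supply |
|---|---|---|---|
| Row of element $e$ | free if $e\in S$ | free | $N+1$ |
| Row $r_2$ | free | | $3N(n-q)$ |
| Demand | $3N$ | $3q$ | |

Call this array $T_0$, and let $r_1$ be one of its element rows. It has two properties.

(a) *Every nonempty proper balanced set contains exactly one of $r_1,r_2$.*

Counting modulo $N$ shows that a balanced set contains either all of the element rows and the collector, or none of these lines. So either the set or its complement has no element row. That set must contain some row, which can only be $r_2$. The other set contains $r_1$.

(b) *Problem 2.1 has a solution iff $T_0$ has a feasible solution that uses only free cells and whose support separates $r_1$ from $r_2$.*

Given a cover, let each element ship $N$ units to its triple and one unit to the collector, and let $r_2$ serve the other triples. Conversely, suppose that the support separates $r_1$ from $r_2$. The component of $r_2$ is balanced, so it has no element row. It therefore contains exactly $n-q$ triples. Each element row has supply greater than $3q$, so it ships to one of the remaining $q$ triples. These triples form a cover.

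For an integer $U\ge2$, we obtain a problem $T_U$ from $T_0$ as follows.

1. Multiply all supplies and demands by $U+1$.
2. Add $1$ to the supply of $r_1$ and $U-1$ to the supply of $r_2$.
3. Append a column $t$ of demand $U$.
4. Give cost 0 to the free cells and to $(r_2,t)$, and cost 1 to all other cells.

The prescribed cell is $(r_1,t)$. Its value never exceeds $U$.

**Theorem 3.2.** *The problem $T_U$ is nondegenerate and has total supply $O(Unq)$. The optimum of Problem 1.1 for $T_U$ is $1$ if Problem 2.1 has a solution, and is at least $U$ otherwise.*

**Proof.** For any set of lines, supply minus demand has the form $(U+1)\Delta+\epsilon$. Here $\Delta$ is the corresponding quantity in $T_0$, and $\epsilon$ is the sum of those of $1,\ U-1,\ -U$ that belong to the set's members among $r_1,r_2,t$. Since $|\epsilon|\le U$, a balanced set has $\Delta=\epsilon=0$. It therefore contains all or none of $r_1,r_2,t$. By (a), it or its complement is empty. So $T_U$ is nondegenerate. In particular, every feasible basis containing $(r_1,t)$ costs at least 1.

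Suppose that Problem 2.1 has a solution. Multiply the solution in (b) by $U+1$, and set $x_{r_1t}=1$ and $x_{r_2t}=U-1$. The result is admissible and costs 1.

Conversely, take a feasible basis that contains $(r_1,t)$ and costs less than $U$. It contains $(r_2,t)$, since otherwise column $t$ alone costs $U$. Deleting any other basic cell splits the tree into two parts, one of which contains none of $r_1,r_2,t$. The value of that cell is therefore a positive multiple of $U+1$. So the cell is not in column $t$, and it has cost 0.

The equation of row $r_1$ now gives $x_{r_1t}\equiv1 \pmod{U+1}$. Hence $x_{r_1t}=1$ and $x_{r_2t}=U-1$. Delete column $t$ and divide by $U+1$. This gives a solution of $T_0$ as in (b). □

Thus for every fixed $U\ge2$, Problem 1.1 is strongly NP-hard on nondegenerate transportation problems, and the ratio in Theorem 3.1 cannot be lowered unless P = NP. For $U=1$, Theorem 3.1 is an exact algorithm.

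The argument uses only (a) and (b). For the partition problem of [12], both properties hold for the array with two rows of supply $w/2$, demands $d_1,\dots,d_n$ summing to $w$, and all cells free. So if large numbers are allowed, the threshold $U$ already occurs with two rows.

## 4. The transportation model with bounded demands

The previous model uses large supplies to force many rows into one component. We now obtain the same effect from a chain of columns of demand 2. Given an instance of Problem 2.2, form the following array. It has *link* columns $l_0,\dots,l_k$, and $p_1,\dots,p_k$ are the *group rows*.

| | Link $l_j$ | Option $o$ | Column $t$ | Supply |
|---|---|---|---|---|
| Row $p_0$ | free if $j=0$ | | | 1 |
| Row $p_i$, $1\le i\le k$ | free if $j\in\{i-1,i\}$ | free if $o$ is in group $i$ | | 16 |
| Row $p_{k+1}$ | free if $j=k$ | | | 1 |
| Row of a conflict | | free if $o$ is in the conflict | | 4 |
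| Row $h$ | | free | free | $1+14(n-k)-4\nu$ |
| Demand | 2 | 14 | 1 | |

The supply of $h$ is positive, and the supplies and demands both total $14n+2k+3$. Free cells cost 0 and all other cells cost 1. The prescribed cell is $(p_0,t)$.

**Theorem 4.1.** *The optimum of Problem 1.1 for this array is $0$ iff Problem 2.2 has a solution. Hence deciding whether the optimum is $0$ is NP-complete for transportation problems with 0–1 costs in which all demands are at most 14, all supplies but one are at most 16, and the prescribed cell is in a column of demand 1.*

**Proof.** Suppose that options have been chosen without conflict. Let each link receive one unit from each of its two free cells. Let each group row ship 14 units to its chosen option. Let each conflict row ship its 4 units to an unchosen option of that conflict. An unchosen option receives at most 12 units in this way, and row $h$ supplies all remaining demand. The component of $p_0$ consists of the rows $p_i$, the links and the chosen options. So this solution is admissible, and it costs 0.

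Conversely, let $x$ be an admissible BFS of cost 0. Call the lines in the component of $p_0$ *red*. Since $x_{ht}=1$ and $x_{p_0t}=0$, neither $t$ nor $h$ is red. A red option thus receives nothing from $h$. It receives at most 12 units from conflict rows, so it receives something from its group row, which is then red.

*Step 1: a red group row ships to exactly one option.* A group row ships at most 4 units to links, and so at least 12 to options. Suppose that a red row $p_i$ ships to two options. Both are red. Together they receive at most 12 units from conflict rows, and hence at least 16 from $p_i$. Equality must hold in both bounds. Then $p_i$, the two options and their conflict rows form a whole component of the support. This component does not contain $p_0$, a contradiction.

It follows that each red option receives at least 12 units from its group row, and at most 2 from conflict rows.

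*Step 2: no conflict row is red.* By Step 1, a red conflict row must ship exactly 2 units to each of its two options. Each of these options then receives exactly 12 units from its group row. Each of the two group rows ships its remaining 4 units to its two links, and so fills them. The conflict row, the two options, the two group rows and their links form a whole component without $p_0$. This is again a contradiction.

*Step 3: every group row is red.* By Steps 1 and 2, a red group row ships 14 units to one option and 2 units to links. Row $p_0$ ships one unit to $l_0$. So $p_1$ ships one unit to $l_0$, is red, and ships one unit to $l_1$. Continuing in this way, we find that $p_1,\dots,p_k$ are all red.

Choose from each group the option filled by its group row. If two chosen options were in conflict, the row of that conflict could ship nothing at cost 0. So the choice solves Problem 2.2. Membership in NP is clear. □

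In this model the prescribed variable is at most 1. So nondegeneracy cannot be dropped from Theorem 3.1 unless P = NP, even for $U=1$.

## 5. The case of demands at most two

We show that 14 cannot be replaced by 2 in Theorem 4.1 unless P = NP. The proof reduces Problem 1.1 to a problem about circulations, which we treat first.

Take a loopless directed graph with a set $F$ of edges that forms a forest when directions are ignored. Give the edges lengths $\ell$ that are zero on $F$ and positive elsewhere. A *circulation* is an integer vector that satisfies flow conservation and is nonnegative outside $F$. It is determined by its entries outside $F$, and its length is $\ell y$.

Cycles ignore directions unless they are called directed. Let $L$ and $B$ be disjoint sets of edges. A circulation $y$ *links* $L$ and $B$ if $F\cup\operatorname{supp}y$ contains a cycle that meets both sets. We call such a cycle a *linking cycle*. Recall that two edges lie on a common cycle iff they lie in the same block, so this relation is transitive.

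**Lemma 5.1.** *Let $y$ be a shortest circulation linking $L$ and $B$, and let $\Gamma$ be a linking cycle for $y$. There is a shortest linking circulation $y'$ that is odd exactly on $\Gamma$. Moreover, $y'=C_1+\dots+C_k$, where:*

- *each $C_i$ is a circulation with entries $\pm1$ on a cycle and $0$ elsewhere;*
- *$C_i$ and $C_j$, for $i\neq j$, share an edge iff $|i-j|=1$;*
- *$C_1$ is the only term that meets $L$, and $C_k$ is the only term that meets $B$.*

**Proof.** Let $\gamma$ be a signed incidence vector of $\Gamma$. Minimize $\ell w$ subject to flow conservation and the following bounds outside $F$: $w_a\ge1$ if $\gamma_a=-1$, and $w_a\ge0$ otherwise. The vector $(y-\gamma)/2$ is feasible. By total unimodularity there is an integer optimum $w$. Then $y'=\gamma+2w$ is a circulation, is odd exactly on $\Gamma$, and is no longer than $y$.

Decompose $y'$ into signed cycles whose signs agree with those of $y'$. Each has positive length. Join two of these cycles if they share an edge, and consider the resulting connected classes. Different classes use disjoint sets of edges. The edges on which the sum of a class is odd form a subgraph of $\Gamma$ with even degrees. So one class covers all of $\Gamma$.

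In this class take a shortest sequence $C_1,\dots,C_k$ such that $C_1$ meets $L$, $C_k$ meets $B$, and consecutive terms share an edge. Since the sequence is shortest, it has the stated properties. Its sum links $L$ and $B$, so by minimality the sum is $y'$. □

Finding a directed cycle through two given edges is NP-hard [6]. The next lemma shows that linking two edges is tractable. Its proof removes the effect of cut nodes by inverting a matrix. This idea comes from the Ornstein–Zernike relation [13] and from the zero pattern of inverse covariance matrices in graphical models [9]. Reading lengths from the lowest terms of a generating function is also a known technique; see [2, 5].

**Lemma 5.2.** *Let $F=\emptyset$, and let the lengths be positive integers with sum $\Lambda$. For distinct edges $g,h$, let $\beta(g,h)$ be the least length of a circulation linking them, or $\infty$ if there is none. All these values can be computed in time polynomial in $\Lambda$ and the size of the graph.*

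**Proof.** Subdivide each edge by a new node bearing its name. Let $X$ be the adjacency matrix of the resulting directed graph, with a separate indeterminate for each edge. Define matrices of formal power series by
$$W=(I-X)^{-1},\qquad H_{uv}=W_{uv}W_{vu},\qquad K=H^{-1}=\sum_{j\ge0}(I-H)^j .$$
The entry $W_{uv}$ enumerates the directed walks from $u$ to $v$. So the exponent vector of each monomial of $H$, and hence of $K$, is a circulation. We prove two facts.

(a) *If the monomial of a circulation $y$ occurs in $K_{gh}$, then $y$ links $g$ and $h$.*

Suppose that $y$ does not link them. Set all indeterminates outside the support of $y$ to zero. This does not change the coefficient of the monomial. By Menger's theorem, the nodes split into sets $V_1\ni g$, $\{z\}$ and $V_2\ni h$, with no remaining edge between $V_1$ and $V_2$.

For $u\in V_1$ and $v\in V_2$, splitting walks at their first visit to $z$ gives $W_{uv}=W_{uz}W_{zv}/W_{zz}$. The same holds with $u,v$ exchanged. Hence $H_{uv}=H_{uz}H_{zv}/H_{zz}$. The Schur complement of $H_{zz}$ in $H$ is thus block diagonal. Its inverse is the submatrix of $K$ on $V_1\cup V_2$, so $K_{gh}=0$.

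(b) *The monomial of a directed cycle through $g$ and $h$ has coefficient $-1$ in $K_{gh}$.*

Its coefficient in $H_{gh}$ is 1. It cannot occur in $(I-H)^j$ for $j\ge2$, because a directed cycle is not a sum of two nonzero circulations.

Now substitute $\tau^{\ell_a}$ for both indeterminates coming from edge $a$. Let $\kappa(g,h)$ be half the lowest exponent of $\tau$ in $K_{gh}$, or $\infty$ if no exponent at most $4\Lambda$ occurs. These values can be computed by truncating all series at degree $4\Lambda$. The coefficients involved have polynomially many bits. By (a), $\kappa\ge\beta$. By Lemma 5.1, every finite value of $\beta$ is at most $2\Lambda$.

We claim that $\beta$ is the shortest path distance for the weights $\kappa$. By transitivity, $\beta$ satisfies the triangle inequality, so it is at most this distance. For the reverse inequality we use induction on $\beta(g,h)<\infty$.

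If every shortest linking circulation is a directed cycle, then (b) excludes cancellation, and $\kappa(g,h)=\beta(g,h)$.

Otherwise apply Lemma 5.1 to a shortest linking circulation $y$ that is not a directed cycle. If $k=1$, then $y'$ is the directed cycle $\Gamma$. Then $y\ge y'$, and equality of lengths forces $y=y'$, a contradiction. So $k\ge2$. An edge $f$ shared by $C_1$ and $C_2$ differs from $g$ and $h$. Splitting $y'$ into $C_1$ and $C_2+\dots+C_k$ gives
$$\beta(g,f)+\beta(f,h)\le\beta(g,h).$$
Both terms on the left are positive, so the induction hypothesis applies to each. □

We return to transportation problems. In the rest of this section an arbitrary set of cells may be forbidden, and supplies may be zero. Facts (i) and (iii) remain valid for the graph of allowed cells, with maximal forests as bases. *Pseudopolynomial* means polynomial in the number of lines and the largest absolute value of a cost.

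**Lemma 5.3.** *Suppose that all demands are at most 2, and let $s,r$ be distinct rows. The least cost of a feasible solution whose support separates $s$ from $r$ can be computed in pseudopolynomial time.*

**Proof.** We may assume that the problem is feasible. Find an optimal BFS $x^*$, with support $F$. Let $\bar c\ge0$ be the integer reduced costs of an optimal basis for $x^*$. They vanish on $F$ and are pseudopolynomially bounded. If $F$ separates $s$ from $r$, we are done.

Otherwise let $L$ be the path from $s$ to $r$ in $F$. Each column on $L$ has two positive entries, so $x^*=1$ on $L$. Let $B$ consist of the other cells with $x^*=1$. Direct every cell from its row to its column, and let $\mu$ be the least value of $\bar cy$ over circulations linking $L$ and $B$. We show that the required cost is $cx^*+\mu$, where both may be infinite.

Let $x$ be a BFS that separates $s$ from $r$, and put $y=x-x^*$. Suppose that $y$ does not link $L$ and $B$. Let $Q$ be the union of the blocks of $F\cup\operatorname{supp}y$ that contain a cell of $L$. Then $Q$ contains no cell of $B$, so on $Q$ the vector $x^*$ is odd exactly on $L$. The restriction of $y$ to each block satisfies flow conservation. Hence the cells of $Q$ on which $x$ is odd form a graph with odd degree exactly at $s$ and $r$. This graph connects $s$ to $r$, a contradiction. So $y$ is linking, and $cx\ge cx^*+\mu$.

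Conversely, suppose that $\mu$ is finite. Raise the reduced costs outside $F$ to positive lengths that are linearly independent over the rationals. Make the increase small enough that the shortest linking circulation $y$ has $\bar cy=\mu$. This circulation is unique. By Lemma 5.1, $y$ is odd exactly on $\Gamma$ for every one of its linking cycles $\Gamma$. It therefore has only one linking cycle. The lemma also gives $|y|\le2$ everywhere and $|y|\le1$ on $L\cup B$. So $x=x^*+y$ is feasible. It is odd exactly on $(L\cup B)\mathbin{\triangle}\Gamma$.

Suppose that the support of $x$ contains a path $L'$ from $s$ to $r$. As before, $x=1$ on $L'$. Choose $e\in L\cap\Gamma$ and $f\in B\cap\Gamma$. Neither lies on $L'$. So $L\mathbin{\triangle}L'$ contains a cycle $\Gamma_1$ that passes through $e$ and avoids $f$.

This cycle lies in $L\cup B\cup\Gamma$ and differs from $\Gamma$. By uniqueness of the linking cycle, it avoids $B$. It therefore contains a path made of cells of $L\setminus\Gamma$ that meets $\Gamma$ exactly in its two distinct ends. Together with the part of $\Gamma$ that joins these ends and contains $f$, this path forms a second linking cycle. This contradiction shows that $x$ separates $s$ from $r$.

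It remains to compute $\mu$. Let $E$ be the number of allowed cells, and put $M=4E+1$. Form a directed graph with a forward edge of length $M\bar c_{ij}+1$ for every allowed cell, and a reverse edge of length 1 for every cell of $F$. Use Lemma 5.2 to find the minimum $\beta^*$ of $\beta(g,h)$ over the forward edges $g$ of $L$ and $h$ of $B$.

Taking net flows on cells shows that $\beta^*\ge M\mu$. In the other direction, represent the circulation $y$ above in this graph, and add one unit in each direction on every cell of $F$. The total flow is at most $4E$, so $\beta^*\le M\mu+4E$. Hence $\mu=\lfloor\beta^*/M\rfloor$. □

**Theorem 5.4.** *Consider a transportation problem with all demands at most 2 and prescribed cell $(s,t)$. Suppose that column $t$ has demand 1, or has at most one allowed cell besides $(s,t)$. Then Problem 1.1 can be solved in pseudopolynomial time. If the costs are nonnegative, it has a fully polynomial approximation scheme.*

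**Proof.** We first compute the least cost of an admissible solution. Take an optimal BFS $x^*$, with reduced costs $\bar c$. If it is admissible, we are done.

Otherwise $x^*_{st}=0$, and the support contains a path from $s$ to $t$. This path has an interior column, whose two entries are both 1. Send one unit around the cycle formed by the path and $(s,t)$. This breaks the path and gives an admissible solution of cost $cx^*+\bar c_{st}$. No BFS with $x_{st}>0$ is cheaper.

In a BFS with $x_{st}=0$, our assumption implies that a single row $r\ne s$ serves column $t$. Such a BFS is admissible iff it separates $s$ from $r$. For each possible $r$, delete column $t$, lower the supply of $r$ accordingly, and apply Lemma 5.3. The least of the resulting total costs and $cx^*+\bar c_{st}$ is the optimum.

If the optimum is finite, we find a solution as follows. Forbid the cells other than $(s,t)$ one at a time, keeping a prohibition whenever the optimum is unchanged. An optimal admissible solution then uses every remaining cell other than $(s,t)$. So every feasible solution on the remaining cells is admissible, and one LP gives an optimal BFS.

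Finally, suppose that $c\ge0$, and let $n$ be the number of columns. The total flow is at most $2n$. A run with costs $\min\{c_{ij},1\}$ finds a solution of cost 0 if there is one. Otherwise fix $\varepsilon>0$, and try each positive cost $\theta$ as the largest cost used by an optimal BFS. Put $\eta=\varepsilon\theta/(2n)$, and solve the problem with costs
$$\min\{\lfloor c_{ij}/\eta\rfloor,\ \lfloor4n^2/\varepsilon\rfloor+1\}.$$
For the correct $\theta$, the new optimum is at most $4n^2/\varepsilon$. The BFS found therefore uses no cell at the cap. Its true cost exceeds the optimum by at most $2n\eta=\varepsilon\theta$, and $\theta$ is at most the optimum. We return the cheapest BFS found. □

A minimum cost flow problem with capacities at most 2, written in standard form, is row equivalent to a transportation problem of this kind. Each node gives a row. Each arc gives a column with two allowed cells, its flow and its slack. So Theorem 5.4 applies to any prescribed variable of such a problem.

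The complexity remains open when the bound on the demands is between 3 and 13. We also do not know whether Theorem 5.4 holds without the condition on column $t$, or whether its exact algorithm can be made polynomial for costs written in binary.
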